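\documentclass[10pt]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\AP}{\mathit{AP}}
\newcommand{\out}{\mathit{out}}
\newcommand{\pspace}{\textsc{Pspace}}
\newcommand{\expspace}{\textsc{Expspace}}

\begin{document}

\title{Synthesizing Skeletons without Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The skeleton of a specification in linear-time temporal logic (LTL) is a
transition system that tells, after each history of inputs, which outputs are
forced to be true, which are forced to be false, and which are open. Finkbeiner
and Torfah showed that the minimal skeleton can be constructed in time
polynomial in its size, using the learning algorithm L$^*$ and a teacher that
works in exponential space. We give a short, direct proof of this theorem. If a
skeleton exists, its labels can be read off the ordinary subset construction on
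a B\"uchi automaton for the specification. The minimal skeleton is then found by
extending input words one letter at a time and merging words with the same
future labels. The proof needs no complementation of $\omega$-automata, no
bad prefixes, and no learning algorithm. One additional query in exponential
space recognizes the specifications that have no skeleton.
\end{abstract}

\section{Introduction}

A synthesized implementation mixes two kinds of decisions: those that the
specification dictates and those that the synthesis tool happened to make. To
tell them apart, Finkbeiner and Torfah~\cite{FT} introduced \emph{skeletons},
transition systems in which an output may be left \emph{open} instead of being
set to true or false.

Take their example of an arbiter with requests $r_1,r_2$ and grants $g_1,g_2$,
specified by
\[
 \bar g_1\wedge\bar g_2\;\wedge\;\Box(\bar g_1\vee\bar g_2)
 \;\wedge\;\Box(r_1\rightarrow\bigcirc g_1).
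\]
At the start, both grants are forced to be false. Directly after a request
$r_1$, the grant $g_1$ is forced to be true and $g_2$ to be false. At all other
times both are open. These three situations are the states of the minimal
skeleton, which shows the designer that the second client has been promised
nothing.

The main theorem of~\cite{FT} (Theorem~4 there) states that a skeleton for an
LTL formula can be constructed in time polynomial in the size of the minimal
skeleton. The time is that of a learner, whose queries are answered by a
separate procedure in $\expspace$. The proof builds a doubly exponential
B\"uchi automaton for the incorrect three-valued traces, by way of universal
automata over a five-valued alphabet. It then characterizes the correct traces
by their bad prefixes, decides which words are bad prefixes, and runs Angluin's
algorithm L$^*$~\cite{Angluin}. Each conjecture of L$^*$ must be converted into
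a safety automaton, checked for output consistency, converted into a skeleton,
and model checked, and each counterexample must be converted back into a finite
word.

We prove the theorem, with the same accounting of time and space, without any
of these steps. The reason this is possible is that the label of a skeleton
after an input word $u$ cannot depend on the inputs that follow. So if a
skeleton exists at all, we may quantify these inputs \emph{existentially}: the
label allows a value exactly if some sequence that satisfies the formula, and
whose input begins with $u$, takes that value next. This is a question about
finite runs of a B\"uchi automaton, and the subset construction answers it. What
remains is to collect one input word for each state of the minimal skeleton,
which takes a single loop.

The proof consists of Lemmas~\ref{lem:model}--\ref{lem:queries}. It relies on
two outside results, the translation of LTL into B\"uchi automata and Savitch's
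theorem. The main theorem presupposes that the formula has a skeleton, and we
show separately (Theorem~\ref{thm:exist}) how to test this.

\paragraph{Related Work.}
The definitions, the main theorem, and the uniqueness of the minimal skeleton
are due to Finkbeiner and Torfah~\cite{FT}, whose proof is the only earlier one
known to us. Kress-Gazit and Torfah~\cite{KT} discuss skeletons in a survey of
methods for debugging specifications. The tools we use are standard. Removing
the useless states of a B\"uchi automaton and applying the subset construction
is the way Kupferman and Vardi recognize bad prefixes~\cite{KV}, and it
underlies the monitors of d'Amorim and Ro\c{s}u~\cite{dAR} and of Bauer,
Leucker, and Schallhart~\cite{BLS}. The equivalence on input words is
Nerode's~\cite{Nerode}. Sen, Ro\c{s}u, and Agha~\cite{SRA} generate minimal LTL
monitors by comparing each new state with the states already found, and our loop
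is the one that Angluin and Fisman~\cite[Section~4]{AF} use to compute right
congruence automata. Our contribution is the reduction of skeleton synthesis to
these constructions on finite words.

\section{Preliminaries}

\paragraph{Linear-time Temporal Logic.}
We fix an LTL formula $\varphi$ over a set $\AP$ of propositions, which is the
disjoint union of inputs $I$ and outputs $O\neq\emptyset$. The length
$|\varphi|$ includes the list of propositions, and
$L(\varphi)\subseteq(2^{\AP})^\omega$ is the set of sequences that satisfy
$\varphi$. We write $\Upsilon=2^I$. The \emph{input} of a sequence $\sigma$ is
its projection $\sigma_I\in\Upsilon^\omega$. Positions are numbered from~$0$.

\paragraph{B\"uchi Automata.}
A (nondeterministic) B\"uchi automaton $\mathcal A=(\Sigma,Q,Q_0,\delta,F)$ has
initial states $Q_0\subseteq Q$ and transitions
$\delta\subseteq Q\times\Sigma\times Q$. A \emph{run} is a sequence of
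consecutive transitions. It is \emph{accepting} if it visits $F$ infinitely
often, and $L(\mathcal A)$ consists of the words read by accepting runs from
$Q_0$. We call $\mathcal A$ \emph{trim} if an accepting run starts in every
state. Deleting all states that cannot reach a cycle through $F$ takes
polynomial time, preserves the language, and leaves a trim automaton. A B\"uchi
automaton for $L(\varphi)$, and hence a trim one, can be computed in time
$2^{O(|\varphi|)}$~\cite{VW}.

\paragraph{Space Complexity.}
By Savitch's theorem~\cite{Savitch}, a problem that can be decided
nondeterministically in polynomial space can be decided deterministically in
polynomial space. For the existence test only, we also use that universality of
B\"uchi automata, the question whether $L(\mathcal A)=\Sigma^\omega$, is
decidable in polynomial space~\cite{SVW}.

\section{Skeletons}

We recall the definitions of~\cite{FT}. An \emph{open set} gives each output one
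of the values $\top$, $\bot$, and $?$. Open sets are ordered pointwise, with $?$
above the incomparable values $\top$ and $\bot$. It is convenient to identify an
open set with the set of literals that it allows: an output $p$ contributes
$\{p\}$, $\{\bar p\}$, or $\{p,\bar p\}$ if its value is $\top$, $\bot$, or $?$,
respectively. The open sets are then the sets of output literals that contain at
least one of $p,\bar p$ for every $p\in O$, and their order is inclusion. For a
letter $\alpha\in 2^{\AP}$, let $\out(\alpha)$ be the set of output literals
that are true in~$\alpha$.

An \emph{open sequence} $\rho$ has at each position an input letter from
$\Upsilon$ and an open set. It \emph{satisfies} $\varphi$ if, for every
$\sigma\in L(\varphi)$ with the same input and every $i$, the open set of $\rho$
at position $i$ includes $\out(\sigma(i))$. The set $\min(\varphi)$ consists of
the satisfying open sequences that are pointwise least among the satisfying open
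sequences with the same input.

\begin{definition}[Skeleton]
A \emph{skeleton} $\mathcal S=(S,s_0,\tau,o)$ consists of a finite set $S$ of
states, an initial state $s_0$, a transition function
$\tau\colon S\times\Upsilon\to S$, and a function $o$ that labels each state
with an open set.
\end{definition}

For $u\in\Upsilon^*$, we write $\tau^*(u)$ for the state reached from $s_0$ on
$u$, and $\mathcal S(u)$ for its label. For each input $x\in\Upsilon^\omega$,
the skeleton has one \emph{trace}: the open sequence with input $x$ whose open
set at position $i$ is $\mathcal S(x(0)\dots x(i-1))$. We say that $\mathcal S$
is a \emph{model} of $\varphi$, written $\mathcal S\models\varphi$, if its set
of traces is $\min(\varphi)$. The formula \emph{has a skeleton} if it has such a
model, and a \emph{minimal skeleton} of $\varphi$ is a model with the fewest
states. The \emph{size} of $\mathcal S$ is the number $|S|\cdot(|\Upsilon|+|O|)$
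of entries in the tables of $\tau$ and~$o$.

For a past input $u\in\Upsilon^*$ and a future input $y\in\Upsilon^\omega$, we
collect the literals that are possible at the present position:
\[
 V(u,y)=\bigcup\{\out(\sigma(|u|))\mid\sigma\in L(\varphi),\ \sigma_I=uy\},
 \qquad
 f(u)=\bigcup_{y\in\Upsilon^\omega}V(u,y).
\]

\begin{lemma}\label{lem:model}
Let $\mathcal S$ be a skeleton.
\begin{enumerate}
\item[(a)] $\mathcal S\models\varphi$ if and only if $\mathcal S(u)=V(u,y)$ for
all $u$ and $y$.
\item[(b)] If $\varphi$ has a skeleton, then $\mathcal S\models\varphi$ if and
only if $\mathcal S(u)=f(u)$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An open sequence with input $x$ satisfies $\varphi$ exactly if, for each
split $x=uy$, its open set at position $|u|$ includes $V(u,y)$. Suppose that
every $x$ is the input of some $\sigma\in L(\varphi)$. Then all $V(u,y)$ are
open sets, so for each $x$ they form the least satisfying sequence with input
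$x$, and the claim follows. Suppose instead that some $x$ is the input of no
$\sigma\in L(\varphi)$. Then both sides are false. On the left, all open
sequences with input $x$ satisfy $\varphi$, so none is least.\footnote{Nothing
changes if ``least'' is replaced by ``minimal'' in the definition of
$\min(\varphi)$. There are then several minimal sequences with input $x$, but
only one trace.} On the right, $V(\epsilon,x)=\emptyset$ is not an open set.

(b) If $\varphi$ has a skeleton, then by (a) the set $V(u,y)$ does not depend on
$y$, and therefore equals $f(u)$. Now apply (a) to $\mathcal S$. \qed
\end{proof}

As observed in~\cite[Section~5.3]{FT}, a formula need not have a skeleton. For
$(\Diamond r)\rightarrow g$, with input $r$ and output $g$, the set
$V(\epsilon,y)$ is $\{g\}$ if $r$ occurs in $y$ and $\{g,\bar g\}$ otherwise, so
no initial label is correct.\footnote{Lemmas~2 and~3 of~\cite{FT}, which are
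stated for all formulas, should be read for formulas that have a skeleton. In
this example $\min(\varphi)$ is not a safety language: the sequence without
requests and with outputs $\top\,?\,?\dots$ is not a member, but each of its
prefixes extends to one. We use neither lemma.}

\section{Labeling Skeletons}

Lemma~\ref{lem:model} leaves only one candidate for the labels, the function
$f$. We compute it with the subset construction.

\begin{lemma}\label{lem:subset}
Let $\mathcal A=(2^{\AP},Q,Q_0,\delta,F)$ be a trim B\"uchi automaton for
$L(\varphi)$. With the transitions $X\cdot a$ and the labels $\lambda(X)$
defined below, $f(u)=\lambda(Q_0\cdot u)$ for all $u\in\Upsilon^*$.
\end{lemma}

\paragraph{Construction.}
For $X\subseteq Q$ and $a\in\Upsilon$, let
\begin{align*}
 X\cdot a&=\{q'\mid (q,\alpha,q')\in\delta,\ q\in X,\ \alpha\cap I=a\},\\
 \lambda(X)&=\textstyle\bigcup\{\out(\alpha)\mid (q,\alpha,q')\in\delta,\ q\in X\}.
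\end{align*}
For a word $u$, the set $X\cdot u$ is obtained by applying the letters of $u$ in
turn.

\begin{proof}
A literal $\ell$ belongs to $f(u)$ exactly if some accepting run from $Q_0$
begins with $|u|$ transitions whose inputs spell $u$, followed by a transition
whose letter makes $\ell$ true. Since $\mathcal A$ is trim, every finite run
extends to an accepting one, so the word ``accepting'' can be dropped. The runs
from $Q_0$ with input $u$ end in exactly the states of $Q_0\cdot u$. The
condition therefore says that $\ell\in\lambda(Q_0\cdot u)$. \qed
\end{proof}

The same construction tells whether a skeleton exists. This is not needed for
the synthesis of skeletons from formulas that are known to have one.

\begin{theorem}\label{thm:exist}
Whether an LTL formula $\varphi$ has a skeleton can be decided in space
$2^{O(|\varphi|)}$.
\end{theorem}

\begin{proof}
We claim that $\varphi$ has a skeleton if and only if
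\[
 f(\epsilon)\neq\emptyset
 \qquad\text{and}\qquad
 f(u)\subseteq V(u,y)\ \text{ for all $u$ and $y$.}
\]
Both conditions are necessary by Lemma~\ref{lem:model}. If they hold, then
$V(u,y)=f(u)$ for all $u$ and $y$. In particular, $V(\epsilon,y)\neq\emptyset$,
so every $y$ is the input of some $\sigma\in L(\varphi)$, and every $f(u)$ is an
open set. The sets $Q_0\cdot u$, with the transitions and labels above, then
form a skeleton, which is a model by Lemmas~\ref{lem:model}(a)
and~\ref{lem:subset}.

The first condition is $\lambda(Q_0)\neq\emptyset$. To test the second, define
for $X\subseteq Q$ and a literal $\ell$ a B\"uchi automaton
$\mathcal A_{X,\ell}$ over $\Upsilon$ as follows. Add to $\mathcal A$ a new
state $q_*$, make it the only initial state, and give it a transition
$(q_*,\alpha,q')$ for each $(q,\alpha,q')\in\delta$ with $q\in X$ and
$\ell\in\out(\alpha)$. Then replace every letter $\alpha$ by $\alpha\cap I$. For
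$X=Q_0\cdot u$, this automaton accepts $y$ exactly if $\ell\in V(u,y)$. Hence
the second condition fails exactly if $\mathcal A_{X,\ell}$ is not universal for
some $X=Q_0\cdot u$ and some $\ell\in\lambda(X)$. We guess $u$ letter by letter,
storing only $X$, guess $\ell$, and test universality. By Savitch's theorem,
deterministic space polynomial in the size of $\mathcal A$ suffices. \qed
\end{proof}

\section{Synthesis of Skeletons}

The subset construction may have many more states than the minimal skeleton, so
we do not build it. Call two input words \emph{equivalent} if they have the same
future labels:
\[
 u\sim v\quad\Longleftrightarrow\quad
 f(uw)=f(vw)\ \text{ for all } w\in\Upsilon^*.
\]
Clearly, $u\sim v$ implies $f(u)=f(v)$ and $ua\sim va$ for all $a\in\Upsilon$.
Our algorithm uses two kinds of queries. A \emph{label query} asks for $f(u)$,
and a \emph{merge query} asks whether $u\sim v$. As in~\cite{FT}, the running
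time includes writing the queries and reading the answers, while the answers
themselves are computed by a separate procedure in exponential space.

\subsection{Exploring Skeletons}

\begin{lemma}\label{lem:explore}
If $\varphi$ has a skeleton, then its minimal skeleton is unique up to
isomorphism and is returned by the construction below. If it has $n$ states, the
construction asks $n$ label queries and at most $n^2|\Upsilon|$ merge queries,
all about words of length at most $n$, and runs in time polynomial in $n$,
$|\Upsilon|$, and $|O|$.
\end{lemma}

\paragraph{Construction.}
The states are input words. Start with $U=\{\epsilon\}$. As long as $\tau(u,a)$
is undefined for some $u\in U$ and $a\in\Upsilon$, compare $ua$ with the words
in~$U$:
\begin{itemize}
\item if $ua\sim v$ for some $v\in U$, set $\tau(u,a)=v$;
\item otherwise, add $ua$ to $U$ and set $\tau(u,a)=ua$.
\end{itemize}
Return $\mathcal S=(U,\epsilon,\tau,o)$, where $o(u)=f(u)$.

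\begin{proof}
Let $\mathcal T=(T,t_0,\theta,o')$ be any model of $\varphi$. By
Lemma~\ref{lem:model}(b), $\mathcal T(w)=f(w)$ for all $w$. Thus the values of
$f$ are open sets, and two words that lead to the same state of $\mathcal T$ are
equivalent. The words in $U$ are pairwise inequivalent, so $\theta^*$ is
injective on $U$. Hence $|U|\le|T|$ at all times, and the loop terminates.

Since $\tau(u,a)\sim ua$ for all $u\in U$ and $a\in\Upsilon$, induction on $w$
gives $\tau^*(w)\sim w$. Therefore $\mathcal S(w)=f(\tau^*(w))=f(w)$, and
$\mathcal S\models\varphi$ by Lemma~\ref{lem:model}(b). Because $|U|\le|T|$ for
every model $\mathcal T$, the skeleton $\mathcal S$ is minimal.

If $\mathcal T$ is minimal too, then $\theta^*\colon U\to T$ is a bijection that
preserves the initial state and the labels. It also preserves transitions: for
$u\in U$ and $a\in\Upsilon$ we have $\theta^*(ua)=\theta^*(v)$ for some
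$v\in U$, so $ua\sim v$, and thus $v=\tau(u,a)$.

Finally, the loop runs $n|\Upsilon|$ times and asks at most $n$ merge queries
each time. The set $U$ is closed under prefixes, so its words have length less
than $n$. This gives the stated bounds. \qed
\end{proof}

For the arbiter of the introduction, if the letters $\emptyset$ and $\{r_1\}$
are tried first, the states are the words $\epsilon$, $\emptyset$, and
$\{r_1\}$. Every other word that is tried is merged with $\{r_1\}$ or with
$\emptyset$, according to whether its last letter contains $r_1$.

\subsection{Label and Merge Queries}

\begin{lemma}\label{lem:queries}
Label queries and merge queries can be answered with working space
$2^{O(|\varphi|)}$.
\end{lemma}

\begin{proof}
Compute the automaton $\mathcal A$ of Lemma~\ref{lem:subset}. Reading the words
of the query once, compute $X=Q_0\cdot u$ and, for a merge query,
$Y=Q_0\cdot v$. By Lemma~\ref{lem:subset}, $f(u)=\lambda(X)$, and $u\not\sim v$
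holds exactly if $\lambda(X\cdot w)\neq\lambda(Y\cdot w)$ for some word $w$. We
guess $w$ letter by letter and store only the two current subsets of $Q$. By
Savitch's theorem, the question is decidable in deterministic space polynomial
in the size of $\mathcal A$, which is $2^{O(|\varphi|)}$. \qed
\end{proof}

We have arrived at the theorem of Finkbeiner and Torfah, with the cost model and
the case of formulas without a skeleton made explicit.

\begin{theorem}\label{thm:main}
There is an algorithm that, given an LTL formula $\varphi$ that has a skeleton,
constructs the minimal skeleton $\mathcal S\models\varphi$ in time polynomial in
the size of $\mathcal S$, using queries that are each answered in space
$2^{O(|\varphi|)}$. If $\varphi$ has no skeleton, the algorithm reports this
after one such query.
\end{theorem}

\begin{proof}
Ask whether $\varphi$ has a skeleton (Theorem~\ref{thm:exist}). If it does, run
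the construction of Lemma~\ref{lem:explore} and answer its queries by
Lemma~\ref{lem:queries}. \qed
\end{proof}

Two remarks on the cost model follow. They are not part of the proof.

\begin{remark}
Neither here nor in~\cite{FT} can the work of answering the queries be included
in a bound polynomial in $|\varphi|$ and the size of the skeleton, unless
$\mathrm{P}=\pspace$. Given an LTL formula $\psi$, take a fresh proposition $p$
and declare all propositions to be outputs. The formula $\psi\vee\Box\bar p$ has
a skeleton with one state, in which $p$ is open if $\psi$ is satisfiable and
false otherwise, and all other outputs are open. Satisfiability of LTL is
$\pspace$-complete~\cite{SC}.
\end{remark}

\begin{remark}
Our queries are computationally no harder than those of~\cite{FT}, whose
equivalence queries ask whether a given skeleton is a model of a formula. Given
$\psi$, let $\psi'$ be obtained by negating every occurrence of an output. By
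Lemma~\ref{lem:model}(a), the one-state skeleton with all outputs open is a
model of $\psi\vee\psi'$ exactly if every $x\in\Upsilon^\omega$ is the input of
some $\sigma\in L(\psi)$. This is the truth of the quantified formula
$\forall I\,\exists O.\,\psi$, an $\expspace$-complete problem~\cite{SVW}. So
each bit of the answer to one of our queries reduces in polynomial time to one
equivalence query about a suitable formula.
\end{remark}

\section{Conclusion}

When an LTL formula has a skeleton, the labels of that skeleton are determined
by the finite runs of a trim B\"uchi automaton for the formula. The minimal
skeleton is the Nerode quotient of the resulting subset construction, and it can
be built state by state with at most $n^2\cdot 2^{|I|}$ comparisons, where $n$
is its number of states. Beyond the translation of the formula and the removal
of useless states, infinite words matter only for the question whether a
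skeleton exists.

\end{document}
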